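# Limits on the Reduction of Partially Consonant Compound Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Shenoy's utility theory for partially consonant belief functions (pcb) assumes that a compound lottery is indifferent to its reduction. We study how nearly this axiom can hold for pcbs with $s\ge2$ blocks and lotteries with $d\ge2$ stages. Conditioning is by Dempster's rule, and a lottery is a belief function on its prizes, with equal prizes pooled at every stage.

We find exactly how far two reductions of one compound lottery can disagree on a plausibility. If it is $p$ in one, it is at least $(p/s)^s$ in the other, and this bound is approached as $d$ grows. Every utility function that equals expected utility on simple probabilistic lotteries violates the axiom by a worst-case factor of at least $s^{d/2}$ in utility odds. If no further axiom is imposed, the factor $2s^{(d+3)/2}$ is always achievable, and $s^{d/2}$ is the exact optimum when $d\ge1+8\log_2s$. In that range the optimum becomes $s^{d-1}$ if the axiom must hold exactly for possibility functions. Folding back with the mixed utility of Giang and Shenoy has a worst-case factor of at least $s^{d-1}$.

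## 1 Introduction

Probability theory and possibility theory both have a rule for collapsing a multi-stage lottery into a simple one. Weights are multiplied along paths, and the results are added in the first theory and maximized in the second. In each case the rule leads to a utility theory in which decision trees can be folded back without error.

Walley's partially consonant belief functions [16] lie between the two calculi. The states are divided into blocks, with a probability function on the blocks and a possibility function inside each block. Giang and Shenoy [9, 10] derive a *mixed utility* for this class from axioms in the style of von Neumann and Morgenstern. Axiom B2 of [9] makes every compound lottery indifferent to the simple lottery calculated from the underlying pcb. The representation theorem of [9] goes in one direction only, from the axioms to the formula.

There is reason to doubt the converse. A belief function is not determined by a marginal and the corresponding conditionals [17], and Dempster conditioning can violate the sure-thing principle [3, 5]. One may still hope for an approximate converse. On every event, a pcb with $s$ blocks is within a factor $s$ of a possibility function. This suggests that a suitable utility satisfies B2 up to a factor that depends only on $s$.

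We show that no such utility exists, already for two blocks. Let $D^*(s,d)$ be the least factor in utility odds within which B2 can hold for $d$-stage lotteries, given expected utility on simple probabilistic lotteries. For $s,d\ge2$ we prove

$$s^{d/2}\le D^*(s,d)\le 2s^{(d+3)/2},$$

with equality on the left when $d\ge1+8\log_2s$. The numbers of states and branches are unrestricted. The lower bound assumes no continuity, monotonicity or substitutability. It covers folding back with any criterion that extends expected utility and depends only on the belief function on prizes. The upper bound concerns B2 alone, and we do not claim that it is attained by folding back a single number.

Section 2 defines compound lotteries and gives sharp bounds on their reductions. Section 3 proves the bounds on $D^*$ and treats the mixed utility. Section 4 contains a small example, which also shows that the unrestricted axioms of [9] are inconsistent. Section 5 reviews related work, and Section 6 concludes.

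## 2 Partially Consonant Lotteries

A pcb with $s$ blocks consists of a finite set $\Theta$, a partition $A_1,\dots,A_s$ of $\Theta$, and positive weights $\tau(\theta)$. Blocks may be empty. For $E\subseteq\Theta$, put

$$c_j(E)=\max_{\theta\in E\cap A_j}\tau(\theta),\qquad \|E\|=\sum_{j=1}^s c_j(E),\qquad Pl(E)=\frac{\|E\|}{\|\Theta\|},$$

where an empty maximum is 0. We call $(c_1(E),\dots,c_s(E))$ the *profile* of $E$. The foci in a nonempty block $A_j$ are the upper level sets of $\tau$ on $A_j$, and their total mass is $Pl(A_j)$. Dempster conditioning gives $Pl(F\mid E)=\|F\cap E\|/\|E\|$, which is again a pcb with $s$ blocks. Clearly,

$$Pl(\{\theta\}\mid E)\ge 1/s\quad\text{if $\theta$ is a heaviest state of $E$.}\tag{1}$$

A *lottery* over a set is a belief function on it with finitely many foci, all finite. Prizes are measured in von Neumann–Morgenstern utility and form the set $\mathbf L_0=[0,1]$. Let $\mathbf L_h$ be the set of lotteries over $\mathbf L_{h-1}$. Members of $\mathbf L_1$ are *simple*. In [9] a lottery is summarized by the plausibilities of its individual prizes. We keep the whole belief function, which only strengthens the lower bounds.

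A *tree* $T$ of depth $d$ consists of a pcb, an act $f:\Theta\to[0,1]$, and partitions $\mathcal P_0,\dots,\mathcal P_d$ of $\Theta$. Here $\mathcal P_0=\{\Theta\}$, the cells of $\mathcal P_d$ are singletons, and each partition refines or equals the previous one. The cells of $\mathcal P_k$ are the nodes at level $k$.

Nodes are labeled from the bottom up. The label of $\{\theta\}$ at level $d$ is $f(\theta)$. The label of a node $E$ at level $k<d$ is the member of $\mathbf L_{d-k}$ with plausibility function

$$S\mapsto Pl(\text{union of the children of $E$ with labels in $S$}\mid E).$$

Thus branches with equal rewards are pooled, as in the passage from an act to a lottery in [9]. We say that $T$ *realizes* the label $L(T)$ of its root. The *reduction* $R(T)$ is the simple lottery $S\mapsto Pl(f\in S)$. Axiom B2 asks that $L(T)$ and $R(T)$ be indifferent.

A *path* of $L\in\mathbf L_d$ is a sequence $X_0=L,X_1,\dots,X_d$, with $X_k\in\mathbf L_{d-k}$, whose *weights* $a_k=Pl_{X_{k-1}}(\{X_k\})$ are positive. It ends in the prize $X_d$. The labels of the nodes $E_0\supseteq\dots\supseteq E_d=\{\theta\}$ of a tree form a path. Its weights satisfy $a_k\ge\|E_k\|/\|E_{k-1}\|$, so

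$$a_{k+1}\cdots a_d\ge Pl(\{\theta\}\mid E_k).\tag{2}$$

The loss of plausibility at one stage is governed by the function

$$g(a)=s-(s-1)a.$$

**Lemma 1** *Let a tree with $s\ge1$ blocks realize $L$, and fix a path of $L$. Let $F_k$ be the union of the level-$k$ nodes reached from the root through the labels $X_0,\dots,X_k$. For $1\le k\le d$,*

$$Pl(F_k)\ge\frac{a_1\cdots a_k}{g(a_2)\cdots g(a_k)}.$$

**Proof:** By definition, $Pl(F_1)=a_1$. Let $k\ge2$. Every node $E\subseteq F_{k-1}$ at level $k-1$ has label $X_{k-1}$, so $\|E\cap F_k\|=a_k\|E\|$. For a given block $j$, choose such a node with $c_j(E)=c_j(F_{k-1})$. Then

$$
\begin{aligned}
c_j(F_{k-1})-c_j(F_k)&\le c_j(E)-c_j(E\cap F_k)\\
&\le\|E\|-\|E\cap F_k\|\\
&=(a_k^{-1}-1)\|E\cap F_k\|\le(a_k^{-1}-1)\|F_k\|.
\end{aligned}
$$

Summing over $j$ gives $\|F_{k-1}\|\le(1+s(a_k^{-1}-1))\|F_k\|=(g(a_k)/a_k)\|F_k\|$. The claim follows by induction. ∎

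For $0<\pi\le1$, let $K_\pi$ be the canonical possibilistic lottery that gives plausibility $\pi$ to prize 1 and plausibility 1 to prize 0.

**Theorem 1** *If a tree of depth $d\ge1$ with $s\ge1$ blocks realizes $L$, then for every set $S$ of prizes*

$$\max\frac{a_1\cdots a_d}{g(a_2)\cdots g(a_d)}\ \le\ Pl(f\in S)\ \le\ s\max a_1\cdots a_d,\tag{3}$$

*where the maxima are over the paths of $L$ that end in $S$.*

*Both bounds are sharp. For $s,d\ge2$ and $a_1,\dots,a_d\in(0,1]$, there is a single lottery $C(a_1,\dots,a_d)$ with the following realizations.*

*(i) One with a single block and reduction $K_\pi$, where $\pi=a_1\cdots a_d$.*

*(ii) One with $s$ blocks and reduction $K_\pi$, where $\pi=a_1\cdots a_d/(g(a_2)\cdots g(a_d))$.*

*(iii) If $a_2\cdots a_d\le1/s$, one with $s$ blocks and reduction $K_\pi$, where $\pi=sa_1\cdots a_d$.*

**Proof:** The lower bound is Lemma 1. For the upper bound, $Pl(f\in S)$ is a sum of at most $s$ numbers $Pl(\{\theta\})$ with $f(\theta)\in S$, and (2) bounds each of them.

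Call a state *winning* if its prize is 1 and *losing* if its prize is 0. Let $Z_h\in\mathbf L_h$ pay 0 with certainty. Put $C_d=1$. For $k=d,\dots,1$, let $C_{k-1}$ be the two-prize lottery that gives plausibility $a_k$ to $C_k$ and plausibility 1 to $Z_{d-k}$. Define $C(a_1,\dots,a_d)=C_0$.

A *$k$-family* is a finite collection of trees on disjoint state sets, each realizing $C_k$. A tree of depth 0 is a single state. The profile of a family is that of the union of its state sets.

Suppose a $k$-family has profile $c$, and let $c'\ge c$ satisfy $\sum_jc_j=a_k\sum_jc'_j$. To *enlarge the family to $c'$*, make its members the children of a new root. Then add a set of losing states with profile $c'$, each as a further child of the root. The new tree has profile $c'$ and realizes $C_{k-1}$. Note also that scaling all weights or permuting the blocks changes no label.

For (i), start with one winning state in $A_1$ and enlarge within $A_1$ at every stage.

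For (ii), write $\mathbf 1=(1,\dots,1)$. Start with the $d$-family that has one winning state of weight 1 in each block. Given a $k$-family with profile $\mathbf 1$ and $k\ge2$, put $x=a_k/g(a_k)$. Multiply all weights by $x$ and enlarge to $(1,x,\dots,x)$. This is allowed because $x\le1$ and $sx=a_k(1+(s-1)x)$. Disjoint copies of the resulting tree, one for each cyclic shift of the blocks, form a $(k-1)$-family with profile $\mathbf 1$.

When $k=1$, multiply the weights by $a_1$ and enlarge to $\mathbf 1$. The losing states now have profile $\mathbf 1$, and the winning states have profile $\pi\mathbf 1$ with $\pi$ as in (ii).

For (iii), put $M=1/(a_2\cdots a_d)\ge s$. Start with one winning state of weight 1 in $A_1$. Along the segment from $(1,0,\dots,0)$ to $(M/s)\mathbf 1$, no coordinate decreases. For $k=d,\dots,2$, enlarge to the point of this segment with coordinate sum $1/(a_k\cdots a_d)$.

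The $s$ cyclic shifts of the resulting tree form a 1-family with profile $(M/s)\mathbf 1$, whose winning states have profile $\mathbf 1$. Enlarge it to $(M/(sa_1))\mathbf 1$. The plausibility of winning is $sa_1/M$. ∎

From now on $s,d\ge2$. Put

$$n=d-1,\qquad\gamma(z)=\bigl(1-(1-1/s)z^{1/n}\bigr)^n\quad(0\le z\le1).$$

The function $\gamma$ decreases from $\gamma(0)=1$. Since $g$ is positive, affine and decreasing on $[0,1]$, two applications of the inequality of arithmetic and geometric means give

$$g(b_1)\cdots g(b_n)\le s^n\gamma(z)\quad\text{if $b_i\in(0,1]$ and $b_1\cdots b_n\ge z$.}\tag{4}$$

**Theorem 2** *Let two trees of depth $d$ with $s$ blocks realize the same lottery. If a set of prizes has plausibility $p>0$ in one reduction, then its plausibility in the other is at least*

$$\psi(p)=\frac{p}{s^d\gamma(p/s)}.$$

*For every $p\in(0,1]$, some $d$-stage lottery has $s$-block realizations with reductions $K_p$ and $K_{\psi(p)}$. Moreover, $\psi(p)\ge(p/s)^s$, and $\psi(p)\to(p/s)^s$ as $d\to\infty$.*

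**Proof:** By the upper bound in (3), some path ending in the set has $a_1\cdots a_d\ge p/s$. The lower bound in (3), together with (4), gives the first claim.

Put $a=(p/s)^{1/n}$. Parts (iii) and (ii) of Theorem 1 show that $C(1,a,\dots,a)$ has reductions $K_p$ and $K_{\psi(p)}$, because

$$\psi(p)=(a/g(a))^n=\bigl(1+s(a^{-1}-1)\bigr)^{-n}.$$

Bernoulli's inequality gives $a/g(a)\ge a^s$, so $\psi(p)\ge(p/s)^s$. The limit follows from $n(a^{-1}-1)\to\ln(s/p)$. ∎

So for fixed depth and small $p$, two reductions can differ by a factor approaching $s^d$. For fixed $p$ their ratio is bounded uniformly in the depth. The exponential effects below therefore involve small plausibilities or prizes near the ends of the scale.

## 3 Distortion of Utility

In this section, a *utility* is any function $u:\mathbf L_1\cup\mathbf L_d\to[0,1]$ that equals the expected prize on simple probabilistic lotteries. Its *odds* are $o=u/(1-u)\in[0,\infty]$. This scale treats the best and worst prizes symmetrically. It also matches binary utility, in which pairs $\langle\lambda,\rho\rangle$ are ordered by $\lambda/\rho$. We relax the reduction axiom as follows.

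B2($D$) (Approximate reduction) For every tree $T$ of depth $d$ with $s$ blocks,

$$o(L(T))\le D\,o(R(T))\quad\text{and}\quad o(R(T))\le D\,o(L(T)).$$

The *distortion* of $u$ is the least $D\ge1$ for which B2($D$) holds, or $\infty$ if there is none. Let $D^*(s,d)$ be the infimum of the distortion over all utilities. We call $u$ *possibilistically exact* if $u(L(T))=u(R(T))$ for every tree of depth $d$ with one block.

**Theorem 3** *For all $s,d\ge2$, every utility has distortion at least $s^{d/2}$. Every possibilistically exact utility has distortion at least $s^{d-1}$.*

**Proof:** Suppose B2($D$) holds with $D$ finite. Then the odds of any two reductions of the same lottery are within a factor $D^2$.

We first tie the odds of $K_\pi$ to the probability scale. Take two blocks, each with a winning state of weight $\pi$ and a losing state of weight 1. Form two cells, each containing the winning state of one block and the losing state of the other. Use these cells as the nodes at levels $1,\dots,d-1$. We call this the *crossed tree*. For $\pi=1$ it is the example of Gelman [6].

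The reduction of the crossed tree is $K_\pi$. Conditional on either cell, the lottery is probabilistic with odds $\pi$. The tree consisting of just one cell realizes the same $d$-stage lottery, and its reduction has odds $\pi$. Therefore

$$D^{-2}\pi\le o(K_\pi)\le D^2\pi.\tag{5}$$

Put $\pi_0=1$ and $\pi_{k+1}=\psi(\pi_k)$. By Theorem 2, $o(K_{\pi_k})\le D^2o(K_{\pi_{k+1}})$. With (5), this gives

$$D^{-2}\le o(K_1)\le D^{2k+2}\pi_k\quad\text{for all }k.$$

Since $g\ge1$, we have $\psi(p)\le p/s$, so $\pi_k\to0$. Hence $\pi_{k+1}/\pi_k\to s^{-d}$ and $\pi_k^{1/k}\to s^{-d}$. Taking $k$-th roots yields $D^2\ge s^d$.

Now let $u$ be possibilistically exact. Parts (i) and (ii) of Theorem 1, applied to $C(1,a,\dots,a)$, give

$$o(K_{a^n})\le D\,o\bigl(K_{(a/g(a))^n}\bigr).$$

Put $b_0=1/2$ and $b_{k+1}=b_k/g(b_k)$. Then $b_k\to0$ and $b_{k+1}/b_k\to1/s$. By (5), $D^{-2}b_0^n\le D^{k+2}b_k^n$ for all $k$. Taking $k$-th roots yields $D\ge s^n$. ∎

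The exponential growth survives a weaker convention on pooling. Suppose the evaluation sees the belief function on the separate branches of every node, including branches with equal rewards. Require only that its value is unchanged when a node whose branches *all* carry one lottery is replaced by a node with a single branch carrying that lottery.

Split each stage of our trees in two, first revealing the label of the child and then the child itself. Two realizations of one lottery then become identical after these replacements. The proof above gives distortion at least $s^{d/2}$ at depth $2d$.

We turn to upper bounds. For a simple lottery $R$ with basic probability assignment $m$, define

$$U(R)=\max\Bigl\{\sum_A m(A)\min A,\ \ \max_{0\le v\le1}v\,Pl_R([v,1])\Bigr\}.$$

The two terms are the lower expectation and a Shilkret integral [14]. Let $V(R)$ be the same quantity after every prize $w$ is replaced by $1-w$. For every prize $w$,

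$$w\,Pl_R(\{w\})\le U\le1,\qquad(1-w)\,Pl_R(\{w\})\le V\le1.\tag{6}$$

In particular $U+V>0$, and we set

$$u(R)=\frac{U(R)}{U(R)+V(R)}.\tag{7}$$

If $R$ is probabilistic with mean $e$, Markov's inequality gives $U=e$ and $V=1-e$. Thus (7) extends expected utility. Its odds are $U/V$.

We need two more estimates. The first is

$$V\ge(1-\sqrt U)^2.\tag{8}$$

This is clear if $U=0$. Otherwise put $z=\sqrt U$. Then $Pl_R([z,1])\le z$, so $Pl_R([0,z])\ge1-z$ by subadditivity, and (8) follows.

For the second, let $\lambda(L)$ be the maximum of $a_1\cdots a_d\,w$ over the paths of $L$, where $w$ is the final prize. Define $\rho(L)$ in the same way with $1-w$. If $T$ realizes $L$, then

$$U(R(T))\le s\lambda(L),\qquad\text{and } U(R(T))=\lambda(L)\text{ if $T$ has one block.}\tag{9}$$

To see this, put $M_j=\max_{\theta\in A_j}Pl(\{\theta\})f(\theta)$. By (2), $M_j\le\lambda(L)$. The foci in a nonempty block $A_j$ all contain a heaviest state $\theta_j$ of that block, and their total mass is $Pl(\{\theta_j\})$. So the lower expectation is at most $\sum_jM_j$. The formula for $Pl$ also gives $v\,Pl(f\ge v)\le\sum_jM_j$. Hence $U\le\sum_jM_j$. For one block, the reverse inequality $U\ge\lambda(L)$ follows from (6) and from (3) with $s=1$.

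**Lemma 2** *Let $T,T'$ be $s$-block realizations of a $d$-stage lottery $L$ whose final prizes are neither all 0 nor all 1. Let $U,V$ and $U',V'$ belong to their reductions, and put $Q=UV'/(U'V)$. Then $Q\le4s^{d+3}$.*

*If $d\ge1+8\log_2s$, then $Q\le s^d$. If in addition one of the trees has a single block, then $Q\le s^{d-1}$.*

**Proof:** By (3) and (6), all four numbers are positive. Call $d$ *large* if $n\ge8\log_2s$. For large $d$ we have $s^{-2/n}\ge2^{-1/4}$, and so

$$\gamma(s^{-2})\le(1-2^{-5/4})^n\le2^{-3n/4}\le s^{-6}.\tag{10}$$

*Case 1: some heaviest state of $T$ has prize at most $1/2$.* By (1) and (6), $V\ge1/(2s)$. Write $\lambda=\lambda(L)$. On a path attaining $\lambda$, the product of the weights is at least $\lambda\ge U/s$. By (3), (4) and (6), $U'\ge\lambda/(s^n\gamma(U/s))$. Therefore

$$Q\le\frac U\lambda\cdot s^n\cdot\frac{\gamma(U/s)}V\le2s^{d+1}.\tag{11}$$

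Let $d$ be large. We claim that $\gamma(U/s)\le V$. If $U\ge1/s$, this follows from (10), since $s^{-6}\le1/(2s)$.

If $U<1/s$, put $z=\sqrt U<3/4$. Since $n\ge8$, we have $(U/s)^{1/n}\ge U^{2/n}\ge z$. The inequality $(1-z/2)^4\le1-z$ holds at $z=0$ and at $z=3/4$, and hence between them by convexity. With (8), this gives

$$\gamma(U/s)\le(1-z/2)^8\le(1-z)^2\le V.$$

The claim and (11) give $Q\le(U/\lambda)s^n$. By (9), this is at most $s^d$, and it is $s^{d-1}$ if $T$ has one block. If instead $T'$ has one block, then $U'=\lambda$ and $Q\le s/V\le2s^2\le s^{d-1}$.

*Case 2: some heaviest state of $T'$ has prize at least $1/2$.* Exchange the two trees and replace every prize $w$ by $1-w$. This leaves $Q$ unchanged and leads to Case 1.

*Case 3: neither of the above.* We interpolate between the two trees by a hybrid argument. Fix a heaviest state $\theta$ of $T$. Let $E_0,\dots,E_d$ be the nodes containing it, with labels $X_0,\dots,X_d$ and path weights $a_1,\dots,a_d$. By (1) and (2),

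$$a_1\cdots a_d\ge1/s\qquad\text{and}\qquad Pl(E_k)\ge1/s\ \text{ for all }k.$$

Let $F'_k$ be the sets of Lemma 1 for this path in $T'$, with $F'_0$ the whole state set. Choose a heaviest state $\theta'_k$ of $F'_k$, and let $w_k$ be its prize. Then $w_0<1/2$ and $w_d=X_d>1/2$. Fix $k<d$ with $w_k\le1/2<w_{k+1}$.

In $T'$, (1) and Lemma 1 give

$$Pl'(f'=w_{k+1})\ge\frac{Pl'(F'_{k+1})}s\ge\frac{s^{-2}}{g(a_2)\cdots g(a_{k+1})}.\tag{12}$$

The level-$k$ node of $T'$ containing $\theta'_k$ has label $X_k$, and $\theta'_k$ is a heaviest state of that node. By (1) and (2), $X_k$ has a path to $w_k$ whose weights $b_{k+1},\dots,b_d$ have product at least $1/s$. The subtree of $T$ at $E_k$ also realizes $X_k$. Applying (3) to this subtree gives

$$Pl(f=w_k)\ge Pl(E_k)\,Pl(f=w_k\mid E_k)\ge\frac{s^{-2}}{g(b_{k+2})\cdots g(b_d)}.\tag{13}$$

The denominators in (12) and (13) have $k+(d-k-1)=n$ factors in all, and the product of their arguments is at least $s^{-2}$. By (4) and (6),

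$$Q\le\frac1{U'V}\le4s^{d+3}\gamma(s^{-2}).$$

This is always at most $4s^{d+3}$. For large $d$, (10) bounds it by $4s^{d-3}\le s^{d-1}$. ∎

**Theorem 4** *For all $s,d\ge2$,*

$$s^{d/2}\le D^*(s,d)\le2s^{(d+3)/2}.$$

*If $d\ge1+8\log_2s$, then $D^*(s,d)=s^{d/2}$, and the least distortion of a possibilistically exact utility is $s^{d-1}$. Both minima are attained.*

**Proof:** The lower bounds are Theorem 3. For the upper bounds, use (7) on simple lotteries. If $L\in\mathbf L_d$ has no $s$-block realization, its value is irrelevant. If its final prizes are all 0 or all 1, give it that value.

Otherwise let $o_-$ and $o_+$ be the infimum and supremum of $U/V$ over the $s$-block realizations of $L$. By Lemma 2 they are positive and finite. Set $o(L)=\sqrt{o_-o_+}$. The odds of every reduction of $L$ are within a factor $\sqrt{o_+/o_-}$ of $o(L)$, so Lemma 2 gives both claims about $D^*$.

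To make $u$ possibilistically exact, reset $o(L)=\lambda(L)/\rho(L)$ whenever $L$ has a one-block realization. By (9) and its analogue for $V$, these are the odds of the reduction of every such realization. For $d\ge1+8\log_2s$, the last part of Lemma 2 bounds the distortion on these lotteries by $s^{d-1}$. On the others it is at most $s^{d/2}\le s^{d-1}$. ∎

For fixed $s$, the optimal order of growth is also attained by an explicit formula. The numbers $\lambda$ and $\rho$ are computed in one backward pass, by the max-product recursion of binary utility without normalization. Keep (7), and set

$$o(L)=\begin{cases}\lambda\,s^{(3-d)/2}&\text{if }\lambda<1/(2s),\\ \rho^{-1}s^{(d-3)/2}&\text{otherwise, if }\rho<1/(2s),\\ 1&\text{otherwise.}\end{cases}$$

In the first case, (1) and (2) show that a heaviest state has prize below $1/2$. Hence $V\ge1/(2s)$, and (3), (6) and (9) give $\lambda s^{1-d}\le U/V\le2s^2\lambda$. The second case is symmetric. In the third case, (3), (6) and $a/g(a)\ge a^s$ give $U,V\ge(2s)^{-s}$. So the distortion is at most $\max\{2s^{(d+1)/2},(2s)^s\}$.

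The mixed utility of [9] uses the block structure as well as the lottery, so it needs a separate argument. Let $\mathcal B$ be the set of pairs $\langle\lambda,\rho\rangle\in[0,1]^2$ with maximum 1, ordered by $\lambda/\rho$. Let $t:\mathcal B\to[0,1]$ be an increasing bijection, and give a prize $w$ the binary utility $qu(w)=t^{-1}(w)$. The mixed utility of an act is

$$u_t(f)=\sum_{j:A_j\ne\emptyset}Pl(A_j)\ t\Bigl(\max_{\theta\in A_j}Pl(\{\theta\}\mid A_j)\,qu(f(\theta))\Bigr),\tag{14}$$

with the maximum taken componentwise. To *fold back* a tree, apply (14) at each node, using the conditional pcb and the act that pays on each child the value of that child.

**Theorem 5** *Let $s,d\ge2$, and let $t$ be any increasing bijection as above. Suppose that on every tree of depth $d$ with $s$ blocks, the odds of the folded value and of $u_t(f)$ are within a factor $D$. Then $D\ge s^{d-1}$.*

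**Proof:** Assume $D$ is finite, and put $\varphi(\mu)=t(\langle\mu,1\rangle)$. This is an increasing bijection from $[0,1]$ onto $[0,\varphi(1)]$. The crossed tree has mixed utility $\varphi(\pi)$ and folded value $\pi/(1+\pi)$. Hence $\kappa=\limsup_{\mu\to0}\varphi(\mu)/\mu$ is positive and finite.

Fix a small $\epsilon>0$, and put $\eta=(1-\epsilon)/(1+\epsilon)$. Choose $\mu_0>0$ such that $\varphi(\mu)\le(1+\epsilon)\kappa\mu$ for all $\mu\le\mu_0$ and $\varphi(\mu_0)\ge(1-\epsilon)\kappa\mu_0$.

Take the tree of Theorem 1(ii) with $a_1=1$, and replace prize 1 by $v_0=\varphi(\mu_0)$. Its scale factors, listed from the bottom up as $x_1,\dots,x_n$, can be chosen freely in $(0,1]$. Let $v_k$ be the common folded value of the trees built in the $k$-th step. If $v_{k-1}=\varphi(\mu_{k-1})$ with $0<\mu_{k-1}\le\mu_0$, then (14) gives

$$v_k=\frac{\varphi(x_k\mu_{k-1})+(s-1)x_kv_{k-1}}{1+(s-1)x_k}.$$

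In particular $0<v_k\le v_{k-1}$, so $v_k=\varphi(\mu_k)$ with $0<\mu_k\le\mu_0$. By the definition of $\kappa$, we can choose $x_k\le\epsilon/s$ so that

$$\varphi(x_k\mu_{k-1})\ge(1-\epsilon)\kappa x_k\mu_{k-1}\ge\eta\,x_kv_{k-1}.$$

Then $v_k\ge\eta^2s\,x_kv_{k-1}$.

At the root, every block gives possibility 1 to both $v_n$ and 0. So the folded value is $v_n\ge\eta^{2n}s^n v_0\,x_1\cdots x_n$. On the other hand,

$$u_t(f)=\varphi(\mu_0x_1\cdots x_n)\le\eta^{-1}v_0\,x_1\cdots x_n.$$

The ratio of the two values is at least $\eta^{2n+1}s^n$. For small $\epsilon$ this exceeds 1, and the ratio of their odds is then at least as large. Letting $\epsilon\to0$ completes the proof. ∎

## 4 An Example

The table describes three trees of depth 2, each with two cells $E_1$ and $E_2$. Entries are profiles over two blocks, and each nonzero coordinate stands for one state.

| Tree | Winning in $E_1$ | Losing in $E_1$ | Winning in $E_2$ | Losing in $E_2$ | Reduction |
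|---|---|---|---|---|---|
| I | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(1,1)$ | $K_1$ |
| II | $(\frac12,0)$ | $(1,0)$ | $(\frac12,0)$ | $(1,0)$ | $K_{1/2}$ |
| III | $(\frac13,\frac13)$ | $(1,\frac13)$ | $(\frac13,\frac13)$ | $(\frac13,1)$ | $K_{1/3}$ |

In all six cells the conditional lottery is $K_{1/2}$. So every tree realizes the lottery that delivers $K_{1/2}$ with certainty. Yet the reduction of tree I is a bet under complete ignorance, while that of tree III is three times less plausible to win. By Theorem 2 this is the extreme case, because $\psi(1)=1/3$ for $s=d=2$. With more stages, $\psi(1)$ approaches $1/4$.

In trees I and II both cells have plausibility 1. Even without pooling, both are written $[1/K_{1/2},1/K_{1/2}]$ in the notation of [9]. Reduction (B2) and transitivity (B5) then make $K_1$ indifferent to $K_{1/2}$, whereas monotonicity (B6) makes it strictly better.

These three axioms are therefore inconsistent if lotteries are identified with their lists of plausibilities and B2 applies to arbitrary events. The derivation of (14) in [9] uses B2 only for the partition into blocks and for purely probabilistic or purely possibilistic compounds. The example does not contradict that restricted reading.

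For a larger instance, take two blocks and ten stages. By Theorem 4, the least distortion is exactly 32. Exact reduction for possibility functions raises it to exactly 512. By Theorem 5, the factor for the mixed utility is at least 512, whatever the ambiguity attitude expressed by $t$.

## 5 Related Works

The closest result on reductions is the total belief theorem of Zhou and Cuzzolin [17]. They show that a belief function with a given marginal and given Dempster conditionals exists, that it is unique if the marginal is Bayesian, and that it need not be unique otherwise. Theorems 1 and 2 give the extent of this kind of indeterminacy for pcb lotteries, for every number of blocks and stages.

The conflict between Dempster conditioning and the sure-thing principle goes back at least to Diaconis's discussion of the three prisoners [3]; see also Fagin and Halpern [5]. Gong and Meng [11] give a systematic account of contraction and sure loss, including Gelman's example [6], which we used to prove (5). These works establish that inconsistencies occur. We know of no earlier bound on the least inconsistency over all utilities, or of a proof that it grows exponentially with the depth when the number of blocks is fixed.

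Giang [7] characterizes the continuous, monotone and sequentially consistent certainty equivalents that depend only on the extreme prizes under vacuous belief. In [8] he studies conditions under which the mixed utility is sequentially consistent. Dubois, Pap and Prade [4] study how probabilistic and possibilistic mixtures can be combined while keeping exact reduction. These are results on exact consistency, whereas Theorems 3–5 measure the error when it fails.

Denœux and Shenoy [2] reduce a compound belief function lottery by constructing one particular joint belief function with Dempster's rule. Their axiom does not ask for agreement with every pcb that realizes the lottery, so our results do not contradict it.

Theorem 3 does apply to folding back with Jaffray's linear utility [13] or with Choquet expected utility. It also applies to the pignistic [15] and plausibility [1] transformations when they are carried out on the set of prizes. On lotteries with prizes 0 and 1, formula (7) is the plausibility transformation of Cobb and Shenoy [1].

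Measuring dynamic inconsistency by a multiplicative factor is an idea found in Iancu, Petrik and Subramanian [12]. They compare a given coherent risk measure with compositions of one-step risk measures on a fixed scenario tree. Here the evaluation is arbitrary, and the worst case is taken over all trees with a given depth and number of blocks.

## 6 Summary and Conclusions

A compound lottery determines its reduction when the underlying pcb has one block. With $s\ge2$ blocks it need not, and Theorem 2 gives the exact worst-case disagreement on a plausibility. As a consequence, no utility on these lotteries that extends expected utility satisfies the reduction axiom within an odds factor smaller than $s^{d/2}$. This bound is tight within a factor $2s^{3/2}$ for every $d\ge2$, and it is exact for $d\ge1+8\log_2s$. In that range, exact reduction for possibility functions raises the optimum to $s^{d-1}$.

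We have not determined the exact value of $D^*(s,d)$ at smaller depths. We also leave open whether the order $s^{d/2}$ can be attained by a monotone rule that replaces each subtree with a single certainty equivalent.
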